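# Tight Sample–Batch Trade-offs in Bayesian Optimization for Finding Mixed Nash Equilibria with Matérn (ν ≥ 2) Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Costly samples are usually taken in parallel batches. When *Bayesian optimization* (BO) only has to return a near-maximizer, one batch already attains the optimal worst-case sample complexity for Matérn kernels, up to logarithms. We show that finding a mixed *Nash equilibrium* (NE) behaves very differently. Consider general-sum games with a fixed number of agents, joint dimension $d$, largest individual dimension $d_*$, and utilities of bounded norm in a Matérn reproducing kernel Hilbert space of smoothness $\nu\ge2$. Up to logarithmic factors, the minimax number of noisy samples needed to find an $\epsilon$-NE in $R$ batches is

$$\epsilon^{-2}\big(\epsilon^2\min\{R,R_*\}\big)^{-d/(2\nu)},\qquad R_*=\epsilon^{-\frac{2(d-d_*)}{d-d_*+\max\{d_*,2\nu\}}}.$$

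Optimal sample efficiency therefore requires polynomially many batches. For every $\nu>0$, we also show that about $\epsilon^{-2}$ batches are necessary and sufficient for the exponent of $1/\epsilon$ to stay bounded as the number of agents grows. Our algorithm applies to any bounded kernel and assumes a solver for known finite games. The lower bounds hold for all learners.

## 1 INTRODUCTION

A *Nash equilibrium* (NE) is a strategy profile from which no agent gains by deviating alone. When utilities are unknown, an NE has to be found from samples, and each sample may require a lengthy deployment or simulation. Tay et al. (2023) introduced the problem of finding mixed NE with *Bayesian optimization* (BO) from noisy samples at pure strategy profiles, and gave a no-regret algorithm for it. They closed by asking for algorithms that scale to high dimensions and for a batch version.

Batching matters because their algorithm waits for each sample before it chooses the next. If a sample takes days, the learner's time is governed by the number of batches, and its expense by the number of samples. For a single agent the two goals do not conflict. A design fixed in advance attains the optimal simple regret for Matérn kernels, up to logarithms (Scarlett et al., 2017; Vakili et al., 2021).

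This paper shows that the goals do conflict in games, and determines by how much. It also shows that the two questions of Tay et al. (2023) are linked, since avoiding the cost of the joint dimension requires many batches. The contributions are as follows:

- We determine the minimax sample complexity of finding a mixed $\epsilon$-NE for every number of batches, up to logarithms. This holds for Matérn kernels with $\nu\ge2$ and any fixed number of agents and dimensions (Sec. 3).
- We give a batch algorithm for arbitrary bounded kernels. For Matérn kernels it attains the stated rate for every $\nu>0$ (Sec. 4).
- We prove the matching lower bound with a family of smooth games in which parallel exploration gives no shortcut (Sec. 5).
- For every $\nu>0$ and fixed individual dimension, we show that $\tilde O(n\epsilon^{-2})$ batches allow a sample complexity polynomial in the number $n$ of agents and in $1/\epsilon$. With $\epsilon^{-r}$ batches, for any $r<2$, the exponent of $1/\epsilon$ must grow with $n$ (Sec. 6).

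## 2 RELATED WORK

Picheny et al. (2019) and Al-Dujaili et al. (2018) proposed BO heuristics for pure NE. The guarantees of Tay et al. (2023) and Han et al. (2024) concern sequential algorithms and depend on the information gain of the joint space. For Matérn utilities, the best earlier bound we know is $\tilde O(\epsilon^{-2-d/\nu})$. It follows by estimating every utility uniformly as in Vakili et al. (2021), and it is the case $R=1$ of our result. In single-agent BO, even near-optimal cumulative regret needs only $O(\log\log T)$ batches (Li and Scarlett, 2022).

Query lower bounds for fixed points and NE go back to Hirsch et al. (1989) and include Babichenko (2016) and Göös and Rubinstein (2018). The closest work on batches is by Brânzei and Li (2022), who trade rounds against noiseless queries for local search and fixed points on grids. None of these works has a Hilbert-norm budget, which is what creates our trade-off.

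Several of our tools are borrowed.

- Solving a model game and then testing its equilibrium is used by Goldberg and Roth (2016). Foster et al. (2023) relate multi-agent to single-agent statistical complexity.
- Our model update is a perceptron step (Novikoff, 1962).
- The path embedding follows the idea of Hirsch et al. (1989).
- The purification and feedback gadgets are those of Deligkas et al. (2022). Bernasconi et al. (2026) use this framework for query lower bounds.
- Balancing gates by a hide-and-seek game is standard (Chen et al., 2009).

We prove the versions that we need.

## 3 BATCH BO AND MIXED NASH EQUILIBRIA

There are $n\ge2$ agents. Agent $i$ chooses $x_i\in\mathcal X_i=[0,1]^{d_i}$. Write

$$\mathcal X=\textstyle\prod_i\mathcal X_i,\qquad d=\sum_i d_i,\qquad d_*=\max_i d_i,\qquad d_-=d-d_*.$$

Each unknown utility $u_i$ has norm at most $B$ in the *reproducing kernel Hilbert space* (RKHS) of a known kernel $k$ with $k(x,x)\le1$. Put $\phi(x)=k(x,\cdot)$, so that $u_i(x)=\langle u_i,\phi(x)\rangle$.

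Except in Theorem 2, $k$ is the Matérn kernel with smoothness $\nu$, unit variance and a fixed lengthscale. Its spectral density is proportional to $(1+c\|\omega\|^2)^{-\nu-d/2}$. Its RKHS consists of the restrictions to $\mathcal X$ of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2004, Ch. 10).

A mixed profile $p$ is a product of probability measures on the sets $\mathcal X_i$. It is an *$\epsilon$-NE* if

$$\max_i\ \sup_{a\in\mathcal X_i}\ u_i(a,p_{-i})-u_i(p)\le\epsilon .$$

The left side is the mixed Nash regret of a single report, in the sense of Tay et al. (2023).

A sample at a pure profile $x$ returns $u_i(x)+\xi_i$ for every $i$. The noises $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma>0$. A *$(T,R)$-learner* takes at most $T$ samples in at most $R$ batches and then reports a mixed profile. It may randomize, and the size and content of a batch may depend on all earlier batches. Let $T_*(\epsilon,R)$ be the least $T$ for which some $(T,R)$-learner reports an $\epsilon$-NE with probability at least $2/3$ in every admissible game.

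Asymptotics are for $\epsilon\to0$, and tildes hide powers of $\log(1/\epsilon)$. Unless stated otherwise, constants and these powers may depend on $n$, the $d_i$, the kernel, $B$ and $\sigma$. They never depend on $R$. Define

$$R_*=\epsilon^{-2d_-/(d_-+\max\{d_*,2\nu\})}.$$

**Theorem 1.** *If $\nu\ge2$, then for all $R\ge1$,*

$$T_*(\epsilon,R)=\tilde\Theta\Big(\epsilon^{-2}\big(\epsilon^2\min\{R,R_*\}\big)^{-d/(2\nu)}\Big).\tag{1}$$

Thus $R$ batches save a factor of $R^{d/(2\nu)}$ over one batch, until $R$ reaches $R_*$. Any learner within logarithmic factors of the fully sequential optimum needs $\tilde\Omega(R_*)$ batches.

## 4 UPPER BOUND

We measure the size of a kernel through sampling designs. A *joint $\rho$-design* is a list $x^1,\dots,x^M\in\mathcal X$, with repetitions allowed, together with weights $w(x)\in\mathbb R^M$ such that

$$\|w(x)\|_2\le\rho,\qquad \Big\|\phi(x)-\sum_t w_t(x)\phi(x^t)\Big\|\le\rho\qquad\text{for all }x\in\mathcal X.$$

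A *$\rho$-design for agent $i$* is a list $a^1,\dots,a^M\in\mathcal X_i$ with weights such that

$$\|w(a)\|_2\le\rho,\qquad \Big\|\phi(a,x_{-i})-\sum_t w_t(a)\phi(a^t,x_{-i})\Big\|\le\rho\qquad\text{for all }a,x_{-i}.$$

Let $D(\rho)$ be $\rho^2$ times the least length of a joint design. Let $D_*(\rho)$ be the corresponding quantity for agent designs, maximized over agents. These act as effective dimensions at resolution $\rho$.

**Lemma 1.** *For the Matérn kernel with any $\nu>0$, and for $\rho\in(0,1]$, we have $D(\rho)=O(\rho^{-d/\nu})$ and $D_*(\rho)=O(\rho^{-d_*/\nu})$. The second constant does not depend on $n$.*

### 4.1 Finding Mixed NE with a Batch BO Algorithm

The algorithm first learns the whole game at a coarse resolution $\rho_0$. It learns finer details only when they affect a deviation from the equilibrium of its current model.

Fix finite sets $\tilde{\mathcal X}_i\subset\mathcal X_i$ with product $\tilde{\mathcal X}$, an accuracy $\epsilon\le B$, a failure probability $\delta$, and $\rho_0\in[\epsilon/(8B),1]$. Let $\rho_j=2^{-j}\rho_0$, and let $J\ge0$ be least with $B\rho_J\le\epsilon/8$. Set

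$$\eta=\frac{\epsilon}{40(1+\lceil\log_2(8B/\epsilon)\rceil)},\qquad \bar R=1+J\Big(1+\Big\lfloor\frac{3nB^2\rho_0^2}{\eta^2}\Big\rfloor\Big),$$

$$\iota=\ln\frac{2n\bar R|\tilde{\mathcal X}|}{\delta},\qquad r_j=\Big\lceil\frac{2(\sigma^2+B^2)\iota\rho_j^2}{\eta^2}\Big\rceil .$$

All designs below have least length.

**Algorithm 1 (BATCH-MNE)**

1. In one batch, sample each entry of a joint $\rho_0$-design $r_0$ times. With $\bar y_{i,t}$ the sample means, put
$$\hat u_i(x)=\textstyle\sum_t w_t(x)\bar y_{i,t},\qquad \phi_0(x)=\sum_t w_t(x)\phi(x^t),\qquad \theta_i=0.$$
2. Compute a mixed NE $p$ of the game on $\tilde{\mathcal X}$ with utilities $\tilde u_i(x)=\hat u_i(x)+\langle\theta_i,\phi(x)-\phi_0(x)\rangle$. Put $U_{i,0}(a)=\hat u_i(a,p_{-i})$ and $\Phi_{i,0}(a)=\phi_0(a,p_{-i})$. Mixed arguments denote expectations.
3. For $j=1,\dots,J$:
   - In one batch, for every agent $i$ and every entry $a^t$ of its $\rho_j$-design, take $r_j$ samples at $(a^t,x_{-i})$, each with a fresh $x_{-i}\sim p_{-i}$.
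   - With $\bar y_{i,t}$ the new sample means, put $U_{i,j}(a)=\sum_t w_t(a)\bar y_{i,t}$ and $\Phi_{i,j}(a)=\sum_t w_t(a)\phi(a^t,p_{-i})$.
   - For each $i$ and $a\in\tilde{\mathcal X}_i$, let $v=\Phi_{i,j}(a)-\Phi_{i,j-1}(a)$ and $\Delta=U_{i,j}(a)-U_{i,j-1}(a)-\langle\theta_i,v\rangle$.
   - If $|\Delta|>3\eta$ for some pair $(i,a)$, choose one such pair, add $\operatorname{sign}(\Delta)\,\eta v/(9\rho_j^2)$ to $\theta_i$, and return to step 2.
4. Report $p$.

**Theorem 2.** *Let $k$ be any kernel with $k(x,x)\le1$ for which the designs exist. With probability at least $1-\delta$, Algorithm 1 reports a profile at which no agent $i$ gains more than $\epsilon/2$ by deviating within $\tilde{\mathcal X}_i$. On this event it uses at most $\bar R$ batches, and the number of samples is at most*

$$\frac{4(\sigma^2+B^2)\iota}{\eta^2}\Big[D(\rho_0)+\frac{10n^2B^2}{\eta^2}\sum_{j=1}^J\rho_j^2D_*(\rho_j)\Big].\tag{2}$$

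The intuition is that an error first detected at resolution $\rho_j$ accounts for about $\eta^2/\rho_j^2$ of the squared RKHS norm. Expensive tests can therefore fail only rarely. A finer first batch makes every later correction larger, which reduces the number of batches.

**Corollary 1.** *The upper bound in Equ. 1 holds for every $\nu>0$.*

## 5 LOWER BOUND

Let $S_{\max}=\epsilon^{-2d_-/(2\nu+d_-)}$.

**Theorem 3.** *Let $\nu>0$ satisfy $2\nu+d_->4$. Uniformly over $S$ with $\max\{1,\epsilon^{\nu-2}\}\le S\le S_{\max}$, the following hold:*

*(a) If $R\le S$, then $T_*(\epsilon,R)=\tilde\Omega\big(\epsilon^{-2}(\epsilon^2S)^{-d/(2\nu)}\big)$.*

*(b) For every $R$, $T_*(\epsilon,R)=\tilde\Omega\big(\epsilon^{-2}S(\epsilon^2S)^{-d_*/(2\nu)}\big)$.*

For $\nu\ge2$, the conditions reduce to $1\le S\le S_{\max}$.

### 5.1 Games That Resist Parallel Exploration

The norm budget pays for about $S$ bumps of height $\epsilon$ and width $h\approx(\epsilon^2S)^{1/(2\nu)}$. We hide them in one agent's utility and use them to store a linked list of length about $S$. The remaining parts of the utilities are known. They force every $\epsilon$-NE to reveal the end of the list.

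An ordinary list would not give a tight bound. A learner could scan a small part of the domain, find many entries by chance, and follow all of them in parallel. We therefore split each pointer into logarithmically many secret shares, stored at unrelated locations. A partial scan then reveals no usable pointer. The learner must either scan a constant fraction of the roughly $h^{-d}$ locations or advance by one entry per batch.

## 6 DISCUSSION

Take ten agents with two-dimensional strategies and $\nu=5/2$. Up to logarithms, Theorem 1 gives:

| Batches | Minimax number of samples |
|---|---|
| $1$, or any power of $\log(1/\epsilon)$ | $\epsilon^{-10}$ |
| $\epsilon^{-1}$ | $\epsilon^{-6}$ |
| $\epsilon^{-36/23}$ or more | $\epsilon^{-86/23}\approx\epsilon^{-3.74}$ |

As the number of agents grows, the trade-off sharpens into a threshold.

**Corollary 2.** *Fix $\nu>0$, and let every agent have the same fixed dimension $d_*$.*

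*(a) An $\epsilon$-NE can be found with $\tilde O(n\epsilon^{-2})$ batches and $\tilde O(n^3\epsilon^{-\max\{4,\,2+d_*/\nu\}})$ samples. Here the hidden factors do not depend on $n$.*

*(b) For every $r\in[0,2)$ and $C>0$, there is an $n$ such that $T_*(\epsilon,\lfloor\epsilon^{-r}\rfloor)\ge\epsilon^{-C}$ for all small $\epsilon$.*

The lower bounds also cover delayed feedback. If each observation arrives $b$ samples late, a learner taking $T$ samples is a $(T,\lceil T/b\rceil)$-learner.

## 7 CONCLUSION

We have determined, up to logarithms, how samples trade against batches when finding mixed NE of Matérn games with $\nu\ge2$. For $\nu<2$ the upper bound and Corollary 2 still hold, but we have not determined the whole curve. Our construction steers agents by quadratic utilities, which cannot resolve distances below $\sqrt\epsilon$. The results concern samples and batches only. As in Tay et al. (2023), the model games must be solved, and this may be computationally expensive.

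## A PROOFS

Throughout, $\mathcal L=\lceil\log_2(1/\epsilon)\rceil$.

### A.1 Proof of Lemma 1

Let $q=d$ for a joint design and $q=d_i$ for agent $i$. With the other coordinates fixed, $k$ is the Matérn kernel in $q$ variables, whatever their values. So it suffices to build a design on $[0,1]^q$.

Partition the cube into cubes of side $h$. On each, use tensor Lagrange interpolation of degree $\lceil\nu\rceil$ at equally spaced nodes $b$. The weights satisfy $\sum_b|L_b(a)|\le C$ and reproduce polynomials of degree $\lceil\nu\rceil$. Taylor's theorem gives

$$\Big|e^{\mathrm i\omega\cdot a}-\sum_bL_b(a)e^{\mathrm i\omega\cdot b}\Big|\le C'\min\{1,\|h\omega\|^{\lceil\nu\rceil+1}\}.$$

Integrating the square against the spectral density gives $\|\phi(a)-\sum_bL_b(a)\phi(b)\|^2=O(h^{2\nu})$.

Choose $h=\Theta(\rho^{1/\nu})$ so that this is at most $\rho^2$. Repeat each node $\lceil C^2/\rho^2\rceil$ times and split its weight equally among the copies. Then $\|w(a)\|_2\le\rho$, and the length is $O(\rho^{-2-q/\nu})$. All constants depend only on $q$, $\nu$ and the lengthscale. ∎

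### A.2 Proof of Theorem 2

**Estimates.** We have $|u_i|\le B$. Conditionally on earlier batches, the samples of a batch are therefore independent and sub-Gaussian with variance proxy $\sigma^2+B^2$.

The estimate $\hat u_i(x)$ has mean $\langle u_i,\phi_0(x)\rangle$. For $j\ge1$, the estimate $U_{i,j}(a)$ has mean $\langle u_i,\Phi_{i,j}(a)\rangle$. An estimate at level $j\ge0$ has variance proxy at most $(\sigma^2+B^2)\rho_j^2/r_j\le\eta^2/(2\iota)$.

By a union bound, with probability at least $1-\delta$, all estimates on the finite sets in the first $\bar R$ batches have error at most $\eta$. The same then holds for each $U_{i,0}(a)$, because it is an average of values of $\hat u_i$. Assume this event.

**Updates.** Each $\Phi_{i,j}(a)$ is within $\rho_j$ of $\phi(a,p_{-i})$, so $\|v\|\le3\rho_j$. Also $|\Delta-\langle u_i-\theta_i,v\rangle|\le2\eta$. At an update we therefore have $\operatorname{sign}(\Delta)\langle u_i-\theta_i,v\rangle>\eta$. Hence $\|u_i-\theta_i\|^2$ decreases by at least

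$$\frac{2\eta^2}{9\rho_j^2}-\frac{\eta^2\|v\|^2}{81\rho_j^4}\ge\frac{\eta^2}{9\rho_j^2}.$$

It follows that $\|u_i-\theta_i\|\le B$ throughout. It also follows that there are at most $9nB^2\rho_j^2/\eta^2$ updates at levels $j$ and above.

**Cost.** Taking $j=1$ bounds the total number of updates by $3nB^2\rho_0^2/\eta^2$. Each pass through step 3 uses at most $J$ batches and ends in an update or a report. So the algorithm stops within $\bar R$ batches.

For $j\le J$ we have $B\rho_j\ge\epsilon/16\ge\eta$. Thus $r_j\le4(\sigma^2+B^2)\iota\rho_j^2/\eta^2$. The number of passes that reach level $j$ is at most

$$1+9nB^2\rho_j^2/\eta^2\le10nB^2\rho_j^2/\eta^2.$$

Each of them takes at most $nr_jD_*(\rho_j)/\rho_j^2$ samples at that level. The first batch takes $r_0D(\rho_0)/\rho_0^2$ samples. Summing gives Equ. 2.

**Accuracy.** In the last pass, $|\langle u_i-\theta_i,v\rangle|\le5\eta$ in every test. For $a\in\tilde{\mathcal X}_i$,

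$$\begin{aligned}u_i(a,p_{-i})-\tilde u_i(a,p_{-i})={}&\langle u_i,\Phi_{i,0}(a)\rangle-U_{i,0}(a)\\&+\sum_{j=1}^J\langle u_i-\theta_i,\Phi_{i,j}(a)-\Phi_{i,j-1}(a)\rangle\\&+\langle u_i-\theta_i,\phi(a,p_{-i})-\Phi_{i,J}(a)\rangle .\end{aligned}$$

The absolute value is at most $\eta+5J\eta+B\rho_J\le\epsilon/4$. Since $p$ is an NE of the model, no deviation in $\tilde{\mathcal X}_i$ gains more than $\epsilon/2$. ∎

### A.3 Proof of Corollary 1

The spectral density shows that $\phi$ is Hölder continuous in $x_i$, with constants independent of $x_{-i}$ and $n$. So there are grids with $\log|\tilde{\mathcal X}_i|=O(\mathcal L)$ on which rounding a deviation changes its utility by at most $\epsilon/2$. On these grids, Theorem 2 with $\delta=1/3$ yields an $\epsilon$-NE. We stop the algorithm if it would exceed either of its bounds.

Let $R'=\min\{R,R_*\}$ and

$$\rho_0=\frac{\epsilon}{8B}\max\{1,\sqrt{R'}/\mathcal L^2\}.$$

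If $R'\le\mathcal L^4$, then $J=0$ and there is one batch. Otherwise $\bar R=O(R'/\mathcal L)$, which is at most $R$ for small $\epsilon$.

By Lemma 1, and because $\rho^{2-d_*/\nu}$ is monotone in $\rho$, Equ. 2 is

$$\tilde O\Big(\epsilon^{-2}\big[(\epsilon^2R')^{-d/(2\nu)}+\epsilon^{-d_*/\nu}+R'(\epsilon^2R')^{-d_*/(2\nu)}\big]\Big).$$

If $d_*\ge2\nu$, the third term is at most the second, and the second is at most the first exactly when $R'\le R_*$. If $d_*<2\nu$, the second term is at most the third, and the third is at most the first exactly when $R'\le R_*$. In both cases the first term dominates. ∎

### A.4 Proof of Theorem 3

We define a search problem and show that it is hard (Lemma 2). We encode it in a labeling of a grid (Lemma 3), then in a network of gates (Lemma 4), and then in an admissible game (Lemmas 5 and 6). Finally, we turn any learner for that game into an algorithm for the search problem (Lemma 7).

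#### A.4.1 Parameters

Number the agents so that $d_1=d_*$. Let $\Lambda=\mathcal L^{C_0}$ for a sufficiently large constant $C_0$, and put

$$K=\lfloor S\rfloor+2,\qquad s=12\mathcal L,\qquad \epsilon_0=\Lambda\epsilon,\qquad a_0=\Lambda^2\epsilon .$$

Let $h$ be the least power of two that is at least $\Lambda^{2+3/\nu}(\epsilon^2S)^{1/(2\nu)}$. Since $\epsilon^2S\ge\epsilon^\nu$ and $K\le3S$,

$$h^2\ge\Lambda\epsilon_0,\qquad h^{2\nu}\ge\Lambda a_0^2K.\tag{3}$$

Since $S\le S_{\max}$, the width $h$ is at most a fixed positive power of $\epsilon$.

Tile $[1/4,3/4]^d$ by *cells* of side $h$. The first $d_1$ coordinates of a cell give its *column*, and the others give its *line*. There are $N=(2h)^{-d_*}$ columns.

Let $L=\Theta(\mathcal L^2)$ be a power of two, large enough to hold the words defined below. Number the lines in binary by concatenating their coordinate indices. Split this number into an *address* and a position in $\{1,\dots,L\}$. There are $A=(2h)^{-d_-}/L$ addresses.

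Until A.4.7, assume that $S\le S_{\max}/\mathcal L^{C_1}$ for a sufficiently large constant $C_1$. Because

$$(\epsilon^2S)^{-d_-/(2\nu)}/S=(S_{\max}/S)^{1+d_-/(2\nu)},$$

this ensures $Ks\le A/4$.

#### A.4.2 A secret-shared list

A *site* is a pair of an address and a column. There are $Ks$ *words*, indexed by $(t,j)\in[K]\times[s]$. Give them uniformly random distinct addresses and independent uniform columns.

*Entry* $t$ consists of the words $(t,1),\dots,(t,s)$. Its *label* $\lambda_t$ is the list of their addresses. Let $\lambda_0$ and $\lambda_{K+1}$ be zero strings. Word $(t,j)$ is an $L$-bit string containing the nonzero tag $(t,j)$ and a *share*. The $s$ shares of entry $t$ are uniformly random, subject to their XOR being $(\lambda_{t-1},\lambda_{t+1})$.

A cell is *marked* if its site holds a word whose bit at the cell's position is 1. The *bit of a line* is 1 if the line contains a marked cell, and 0 otherwise.

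A *prober* is an algorithm with the following access:

- It is told $\lambda_1$.
- Each word is *leaked* to it, with its site, independently with probability $1/100$.
- It probes at most $Q$ sites in at most $R$ batches. A probe returns the word at that site, if there is one.

It then outputs a list of at most $P$ labels.

**Lemma 2.** *Suppose $Q\le AN/200$ and $P\le A/200$. If $R\le K-2$ or $Q\le KN/100$, then the list contains $\lambda_K$ with probability at most $1/10$.*

**Proof.** We may assume that the prober is deterministic and never probes a site twice. Treat the leaks as batch 0. Within a batch, expose the tags one probe at a time. Expose the shares at the end of the batch.

Call an entry *complete* when all its words have been found. Let $f$ be the number of entries that were complete at the end of the last finished batch, with $f=0$ initially. Call entry $t$ *hidden* if $t>f+1$. Let $Y_t$ count the words of entry $t$ that are leaked, or are found while $t$ is hidden. Stop the process if some $Y_t$ reaches $s/2$.

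Before stopping, no hidden entry becomes complete, and batch 0 completes no entry. By induction, the complete entries at the end of a batch are $1,\dots,f$, and each batch increases $f$ by at most one.

The exposed shares of an incomplete entry are independent uniform strings. The shares of complete entries depend only on $\lambda_1,\dots,\lambda_{f+1}$. Now take an unfound word of a hidden entry. Condition on the history and on the sites of all other words. The word is then uniform over the unprobed sites whose address is not used by another word. There are at least

$$AN-KsN-Q\ge AN/2$$

such sites.

So each probe finds a word of a given hidden entry with conditional probability at most $2s/(AN)$. For the stopped process,

$$\mathbb E\,2^{Y_t}\le(1.01)^s\big(1+2s/(AN)\big)^Q\le e^{s/50}.$$

The probability of stopping is thus at most $Ke^{s/50}2^{-s/2}\le K2^{-s/4}\le1/100$.

Suppose the process ends without stopping and $f\le K-2$. Then entry $K$ is hidden and has an unfound word. The address of that word takes any given value with conditional probability at most $2/A$. So the list contains $\lambda_K$ with conditional probability at most $2P/A\le1/100$. This settles the case $R\le K-2$.

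Now let $Q\le KN/100$. To reach $f\ge K-1$ without stopping, the prober must find at least $K-1$ unleaked words. Condition on all addresses, contents and leaks. The columns of the unleaked words remain independent and uniform. A probe at an address with fewer than $N/2$ earlier probes finds a new word with probability at most $2/N$. At most $2Q/N$ addresses receive $N/2$ probes or more.

The expected number of unleaked words found is therefore at most $4Q/N\le K/25$. As $K\ge3$, Markov's inequality bounds the probability of finding $K-1$ of them by $0.06$. The three probabilities sum to less than $1/10$. ∎

#### A.4.3 From the list to a labeling

Consider the hypercube $\{0,1\}^q$ whose coordinates are a bit numbered 0, two registers that each hold a label, and a flag. Define a path $\Gamma$ in it. The first edge is $(1,\lambda_1,\lambda_1,0)\to(0,\lambda_1,\lambda_1,0)$. From $(0,\lambda_t,\lambda_t,0)$ with $t<K$, the path does the following:

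1. It changes the second register to $\lambda_{t+1}$, flipping the differing bits from left to right.
2. It sets the flag.
3. It changes the first register to $\lambda_{t+1}$ in the same way.
4. It clears the flag.

The path is simple and ends at $c_{\rm end}=(0,\lambda_K,\lambda_K,0)$. XOR both registers with the known $\lambda_1$, so that the first edge runs from the unit vector $e_0$ to the origin.

Membership of a vertex in $\Gamma$, and its edges in $\Gamma$, can be computed in time polynomial in $\mathcal L$ from the bits of $sL$ lines. To do so, read the words addressed by the first register if the flag is 0, and by the second register otherwise. Check that their tags are $(t,1),\dots,(t,s)$ for some $t$. Then XOR the shares to obtain the neighboring labels.

For $w=(z,\zeta)\in[-1,2]^q\times[-1,2]$, let $r(w)$ be the maximum of $|\zeta|$ and the $\ell_\infty$ distance from $z$ to the union of the edges of $\Gamma$. Let $c(z)$ be the rounding of $z$, given by $c_j=\mathbf 1[z_j\ge1/2]$. Edges not incident to $c(z)$ are at distance at least $1/2$ from $z$. Hence $r(w)\le1/4$ implies $c(z)\in\Gamma$.

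Define $F(w)\in\mathbb R^q$ by default as

$$F_0=\zeta,\qquad F_j=-z_j\quad(j\ge1).$$

The exception is when $z_0<1/2$, $r(w)\le1/4$ and $c=c(z)\ne c_{\rm end}$. In that case, let $t_{\rm in}$ and $t_{\rm out}$ be the unit directions of the two edges of $\Gamma$ at $c$. They are orthogonal. Write

$$z-c=-\alpha t_{\rm in}+\beta t_{\rm out}+z_\perp,\qquad \mu=\min\{\alpha,\beta\},$$

with $z_\perp$ orthogonal to both. Then $r(w)=\max\{|\mu|,|\zeta|,\|z_\perp\|_\infty\}$. Let $\vartheta$ be $4(\alpha-\beta)+1/2$ clipped to $[0,1]$, and set

$$F=(1-\vartheta)(\mu t_{\rm in}-\zeta t_{\rm out})+\vartheta(-\zeta t_{\rm in}-\mu t_{\rm out})-z_\perp.\tag{4}$$

Let $\gamma=1/100$. We need two properties of $F$.

**(F1)** *Where Equ. 4 applies, $\|F\|_\infty\ge r/2$.* The two vectors being interpolated are orthogonal, and each has length $\sqrt{\mu^2+\zeta^2}$. So their combination has a coordinate of size at least half that length.

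**(F2)** *Let $\|w-w'\|_\infty\le\gamma$. Suppose both points have $r\le1/4$ and neither rounds to $c_{\rm end}$. Then $\|F(w)-F(w')\|_\infty\le5\gamma$.*

For equal roundings, this holds because $\vartheta$ is 8-Lipschitz and $|\mu|,|\zeta|\le1/4$. For different roundings, both points lie near the midpoint of the same edge of $\Gamma$. If $t$ is its direction, then at both points $F$ equals $-\zeta t$ minus the displacement of $z$ normal to the edge. Indeed, $\beta\ge3/8$ forces $\vartheta=0$, and $\alpha\ge3/8$ forces $\vartheta=1$. The default formula has the same form for the first edge. This proves (F2).

Now label each coordinate of $w$ by a sign. Coordinate $z_j$ gets $+$ if $F_j\ge0$, and $-$ otherwise. Coordinate $\zeta$ gets $-$ if $r(w)<1/8$ or $z_0>1$, and $+$ otherwise.

Call a nonempty set $\mathcal W$ of $\ell_\infty$ diameter at most $\gamma$ *balanced* if the following holds in every coordinate. If all labels on $\mathcal W$ are $+$, the coordinate equals $2$ on $\mathcal W$. If all are $-$, it equals $-1$ on $\mathcal W$.

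**Lemma 3.** *Every balanced set contains a point that rounds to $c_{\rm end}$.*

**Proof.** Suppose all labels of $\zeta$ are $+$. Then $\zeta=2$, so $F_0=2$, so $z_0=2$. This makes the label of $\zeta$ negative, a contradiction. Suppose all are $-$. Then $\zeta=-1$, so $F_0=-1$, so $z_0=-1$. This makes the label positive, again a contradiction. Hence both labels of $\zeta$ occur.

Suppose $z_0\ge1/2$ on all of $\mathcal W$. Then $F_j=-z_j$ for $j\ge1$. Balance forces both labels to occur in these coordinates, so $|z_j|\le\gamma$. A point where $\zeta$ has label $+$ satisfies $z_0\le1$ and $r\ge1/8$, and hence $|\zeta|\ge1/8$. So $F_0=\zeta$ has constant sign on $\mathcal W$. Balance then gives $z_0\in\{-1,2\}$ at that point, a contradiction.

Therefore some $w\in\mathcal W$ has $z_0<1/2$. Since both labels of $\zeta$ occur, $|r-1/8|\le\gamma$ on $\mathcal W$. No $z_j$ then equals $-1$ or $2$, so both labels occur in every coordinate. If no point rounds to $c_{\rm end}$, then (F2) gives $\|F(w)\|_\infty\le0.05$. But (F1) gives $\|F(w)\|_\infty\ge0.0575$. ∎

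#### A.4.4 From the labeling to a network

A *network* has a finite set $V$ of nodes of two types. A *threshold node* $v$ has an affine function $\ell_v$ on $[0,1]^V$. A *lookup node* has a list of input nodes that spell the number of a line.

Given $\mathsf p\in[0,1]^V$, call $v$ *pure with value* $b\in\{0,1\}$ if $|\mathsf p_v-b|\le\tau$. Call $\mathsf p$ a *$\tau$-solution* if the following hold:

- A threshold node is pure with value 1 if $\ell_v(\mathsf p)\ge1/10$, and pure with value 0 if $\ell_v(\mathsf p)\le-1/10$.
- A lookup node with pure inputs is pure, and its value is the bit of the line they spell.

**Lemma 4.** *There is a network with $|V|\le\mathcal L^{O(1)}$ such that any $\tau$-solution with $\tau\le1/(10|V|)$ determines, without further lookups, a list of at most $|V|$ labels containing $\lambda_K$. Its description depends on the list only through $\lambda_1$. Its affine functions have coefficients at most 2 and constant terms at most $|V|$ in absolute value. The size bound does not depend on $C_0$ or $C_1$.*

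**Proof.** Let $M=300$ and $E=(q+1)M$. Let $P$ be the least power of two that is at least $M(E+1)+E$. For each of the $q+1$ coordinates $j$, create *root* nodes $(j,1),\dots,(j,M)$.

Below each root, place a full binary tree with $P$ leaves. The two children of a node $v$ have the functions $\mathsf p_v-1/3$ and $\mathsf p_v-2/3$. At least one child is always pure. If $v$ is pure, both children copy it. So each tree has at most one impure leaf.

*Copy* $l\in[P]$ consists of the $l$-th leaves of all trees. Call it *good* if they are all pure. At most $E$ copies are not good. A good copy encodes the point whose $j$-th coordinate is $-1+\gamma m_j$, where $m_j$ counts the ones among its $M$ leaves for coordinate $j$.

Attach to each copy a Boolean circuit of size $\mathcal L^{O(1)}$ that computes the labels of this point. It uses lookup nodes and NAND nodes, the latter with function $3/2-\mathsf p_v-\mathsf p_{v'}$. In a good copy, the outputs are pure and correct. Let $o(j,l)$ be the output for coordinate $j$ in copy $l$, with 1 meaning $+$. Give root $(j,m)$ the function

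$$\sum_{l=1}^P\mathsf p_{o(j,l)}-m(E+1)+\tfrac12 .$$

Let $n_j$ count the good copies with label $+$ in coordinate $j$. The sum above lies in $[n_j-0.1,\ n_j+E+0.1]$. So root $(j,m)$ is pure with value 1 if $m(E+1)\le n_j$. It is pure with value 0 if $m(E+1)>n_j+E$. At most one $m$ falls in neither case. Hence the points of the good copies differ by at most $\gamma$ in each coordinate.

If all good copies have label $+$ in coordinate $j$, then $n_j\ge P-E\ge M(E+1)$, and the coordinate equals 2 in all of them. If all have label $-$, then $n_j=0$, and it equals $-1$. So these points form a balanced set.

Round the leaves of every copy to bits, decode the point, and list the first register of its rounding, undoing the XOR with $\lambda_1$. By Lemma 3, this list contains $\lambda_K$. ∎

#### A.4.5 From the network to a game

We first define an auxiliary game. Its *slots* are the nodes of $V$, together with one extra slot $v'$ for each lookup node $v$. Let $G$ be the number of slots, so that $\mathcal L\le G\le\mathcal L^{O(1)}$. We choose $C_0$ so that $\Lambda$ exceeds each fixed polynomial in $G$ that is required below.

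An action of agent $i$ is a tuple $(g_i,e_i,b_i,y_i)$. Here $g_i$ is a slot, $e_i$ is a guess of the next agent's slot, $b_i$ is a bit, and $y_i\in[0,1]^{d_i}$. With indices modulo $n$, the payoff of agent $i$ is

$$\mathbf 1[e_i=g_{i+1}]-\mathbf 1[e_{i-1}=g_i]+W_i .$$

To define $W_i$, we use the following notation.

- For a lookup node $v$, put $\ell_v(\mathsf p)=\mathsf p_{v'}-1/2$.
- For an affine map $\ell(\mathsf p)=c_0+\sum_gc_g\mathsf p_g$, put $\hat\ell=c_0+Gc_{g_1}b_1$.
- For a lookup node $v$ and $j\ge2$, let $t_{v,j}$ be the affine map sending the input bits of $v$ to agent $j$'s coordinates of the center of that line. It is given by binary expansion. In each coordinate, its coefficients are nonnegative and sum to at most $1/2$.
- Fix a smooth bump with values in $[0,1]$ that equals 1 on $[-1/4,1/4]^d$ and is supported in $(-1/2,1/2)^d$. Let $\Xi(y)$ be the sum of its copies, scaled by $h$ and centered at the marked cells.

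With $\kappa=G^{-5}$, set

$$\begin{aligned}
W_2&=\kappa\, b_2\,\hat\ell_v&&\text{if }g_2=v\in V,\\
W_1&=\kappa\, b_1\big(G\,\mathbf 1[g_2=v]\,b_2-\tfrac12\big)&&\text{if }g_1=v\in V,\\
W_j&=-\kappa\,\|y_j-\hat t_{v,j}\|_2^2&&\text{if }g_j=v',\ j\ge2,\\
W_1&=a_0b_1\big(G^{n-1}\mathbf 1[g_2=\dots=g_n=v']\,\Xi(y)-\tfrac14\big)&&\text{if }g_1=v'.
\end{aligned}$$

In all other cases $W_i=0$. For small $\epsilon$, both $|W_i|$ and $\epsilon_0$ are at most $\omega:=1/(20G^2)$.

**Lemma 5.** *In any $\epsilon_0$-NE of the auxiliary game, put $\mathsf p_g=\Pr(b_1=1\mid g_1=g)$. Then $(\mathsf p_v)_{v\in V}$ is a $\tau$-solution with $\tau=40G^6\epsilon_0$.*

**Proof.** *Slots are nearly uniform.* Let $\pi$ be the law of $g_i$ and $\pi'$ the law of $e_{i-1}$. No $W_j$ depends on a guess. Deviating in $e_{i-1}$ alone, and in $g_i$ alone, therefore gives

$$\langle\pi,\pi'\rangle\ge\max\pi-\epsilon_0,\qquad \langle\pi,\pi'\rangle\le\min\pi'+3\omega.\tag{5}$$

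Hence $\max\pi\le1/G+4\omega$, and so $\min\pi\ge1/(2G)$. The second inequality now gives $\max\pi'-\min\pi'\le6G\omega$, and so $\min\pi'\ge1/(2G)$. The first inequality then gives $\max\pi-\min\pi\le2G\epsilon_0$. Thus

$$|G\pi_g-1|\le2G^2\epsilon_0\quad\text{for every agent and slot.}\tag{6}$$

It follows that $|\mathbb E\hat\ell-\ell(\mathsf p)|\le4G^3\epsilon_0$ for each of our affine maps, coordinatewise.

An agent can change $(b_i,y_i)$ on one slot without affecting the two indicator terms. So its regret in $W_i$, conditional on any slot, is at most $2G\epsilon_0$.

*Thresholds.* Let $v\in V$ be a node of either type with $\ell_v(\mathsf p)\ge1/10$. In slot $v$, agent 2 gains at least $\kappa/20$ from bit 1. It therefore plays bit 0 there with probability at most $40G\epsilon_0/\kappa=\tau$. Agent 1 then gains at least $\kappa/4$ from bit 1 in slot $v$, so $\mathsf p_v\ge1-\tau$. The case $\ell_v(\mathsf p)\le-1/10$ is symmetric.

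*Lookups.* Suppose the inputs of a lookup node $v$ are pure. For $j\ge2$, the vector $\mathbb E\hat t_{v,j}$ is within $2\tau\le h/8$ of the center of their line, in each coordinate. Agent $j$'s conditional regret in slot $v'$ is

$$\kappa\,\mathbb E\big[\|y_j-\mathbb E\hat t_{v,j}\|_2^2\mid g_j=v'\big].$$

So this conditional expectation is at most $\tau$. By Markov's inequality and Equ. 3, $y_j$ is farther than $h/4$ from the center in $\ell_\infty$ with probability at most $64\tau/h^2\le1/(20n)$.

Thus, given $g_2=\dots=g_n=v'$, all these agents are within $h/4$ of the center with probability at least $0.95$. By Equ. 6, $G^{n-1}\Pr(g_2=\dots=g_n=v')\in[0.9,1.1]$.

In slot $v'$, bit 0 gives agent 1 the value $W_1=0$. If the line has no marked cell, bit 1 gives at most $a_0(1.1\cdot0.05-1/4)\le-a_0/8$ in expectation, for every $y_1$. If it has a marked cell, bit 1 with $y_1$ at the center of that cell's column gives at least $a_0(0.9\cdot0.95-1/4)\ge a_0/8$.

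In either case, agent 1 plays the wrong bit with probability at most $16G\epsilon_0/a_0\le1/4$. So $\ell_v(\mathsf p)$ has the correct sign and absolute value at least $1/4$. The threshold case completes the proof. ∎

**Lemma 6.** *There is an admissible game on $\mathcal X$ in which every $\epsilon$-NE yields an $\epsilon_0$-NE of the auxiliary game, by a known map. Its utilities are known given $\lambda_1$, except for one term in $\Lambda u_1(x)$. This term is $a_1\varsigma(x)$ times the indicator that one cell, determined by $x$, is marked. Here $a_1=a_0G^{n-1}$, and $\varsigma(x)\in[0,1]$ is known.*

**Proof.** Let $w_0=1/(6G^2)$. For each of the $2G^2$ triples $(g,e,b)$, choose a cube of side $3w_0$ in $\mathcal X_i$, with disjoint interiors. Give each cube affine coordinates $z\in[-1,2]^{d_i}$.

Fix a smooth function $\chi$ with values in $[0,1]$ that equals 1 on $[0,1]^{d_i}$ and has compact support in $(-1,2)^{d_i}$. Fix a smooth nondecreasing $\psi:\mathbb R\to[0,1]$ with $\psi(0)=0$, $\psi(1)=1$ and $\psi(t)=t$ on $[1/4,3/4]$.

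Map a point in the cube of $(g,e,b)$ to the action $(g,e,b,\psi(z))$ with probability $\chi(z)$, applying $\psi$ coordinatewise. With the remaining probability, and outside the cubes, map it to a fixed action with $y_i=0$. Let $\Lambda u_i(x)$ be the expected auxiliary payoff when the agents' points are mapped independently.

Every auxiliary action is the image of some point with probability one. So the image of an $\epsilon$-NE is an $\epsilon_0$-NE. Only $\Xi$ is unknown, and it vanishes when some $y_i=0$. This gives the stated form of the unknown term.

It remains to bound the norms. The known part of $\Lambda u_i$ extends smoothly to $\mathbb R^d$. Its derivatives up to order $\lceil\nu+d/2\rceil$ are at most $G^{O(1)}$. After multiplying by a fixed cutoff that equals 1 on $\mathcal X$, its Sobolev norm is $G^{O(1)}$.

The unknown part is a sum of $n_b\le(2G^2)^nKsL$ bumps with disjoint supports, height $a_1$ and width $w_0h$. For each fixed integer $m\ge0$, its squared $H^m$ norm is $O(n_ba_1^2(w_0h)^{d-2m})$. Hölder's inequality in the Fourier domain extends this to $m=\nu+d/2$. By Equ. 3, its squared RKHS norm is at most

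$$G^{O(1)}Ka_0^2h^{-2\nu}\le1 .$$

Hence $\|\Lambda u_i\|\le G^{O(1)}\le\Lambda B$. ∎

#### A.4.6 From noisy samples to probes

Let $\sigma_1=\Lambda\sigma$ and

$$m_0=\Big\lfloor\Big(\frac{\sigma_1}{200L\mathcal L\,a_1}\Big)^2\Big\rfloor=\tilde\Theta(\epsilon^{-2}).$$

**Lemma 7.** *Any $(T,R)$-learner for the random game of Lemma 6 can be simulated by a prober with $R$ batches and at most $T/m_0$ probes. The two runs can be coupled to agree with probability at least $9/10$.*

**Proof.** Multiply all observations by $\Lambda$. Attach to each cell a tape of independent normal variables of variance $\sigma_1^2$. Their mean is $a_1$ if the cell is marked, and 0 otherwise. Agent 1's observation at $x$ can be generated as the sum of three terms: the known part, $\varsigma(x)$ times the next variable on the relevant tape, and independent normal noise of variance $(1-\varsigma(x)^2)\sigma_1^2$. The other observations involve nothing unknown.

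We generate the first $m_0$ variables of each tape as follows. Start with *null* variables of mean zero, independent of the list. For each word, consider the $L\times m_0$ block at its site. Let $\mathrm{LR}$ be the ratio of its true density to its null density, evaluated at the null block.

Draw an independent uniform $Z\in[0,1]$. Keep the block if $Z\le\mathrm{LR}$. Otherwise redraw it from the normalized positive part of the true density minus the null density. The resulting block has the true law. Declare the word leaked if $Z>0.99$. The leaks then have the required law, and the list and leaks together are independent of the null variables.

There are at most $\epsilon^{-d/2}$ cells. So, with probability at least $1-2\epsilon^{-d/2}e^{-\mathcal L^2/2}\ge9/10$, the null variables of every cell have a sum of absolute value at most $\sigma_1\sqrt{m_0}\,\mathcal L$. On this event, every word has

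$$\ln\mathrm{LR}\ge-L\Big(\frac{a_1\sqrt{m_0}\,\mathcal L}{\sigma_1}+\frac{m_0a_1^2}{2\sigma_1^2}\Big)\ge-\frac1{100}.$$

Thus $\mathrm{LR}\ge0.99$, and only the blocks of leaked words are redrawn.

The prober draws the null variables itself and redraws the blocks of leaked words as prescribed. It probes a site in the first batch in which one of its cells needs more than $m_0$ variables. It then knows the means at that site and can generate the rest of its tapes. Each probed site accounts for more than $m_0$ samples. On the event above, the simulation is exact. ∎

#### A.4.7 Completing the proof

Suppose a $(T,R)$-learner succeeds with probability at least $2/3$ in every admissible game. For small $\epsilon$ we have $\tau\le1/(10|V|)$ and $|V|\le A/200$. By Lemmas 4–7, some prober with $R$ batches and at most $T/m_0$ probes lists $\lambda_K$ among at most $|V|$ labels with probability at least $2/3-1/10$.

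If $R\le S$, then $R\le K-2$, and Lemma 2 forces

$$T>m_0AN/200=\tilde\Omega(\epsilon^{-2}h^{-d}).$$

For arbitrary $R$, we have $KN/100\le AN/200$, so Lemma 2 forces

$$T>m_0KN/100=\tilde\Omega(\epsilon^{-2}Sh^{-d_*}).$$

Since $h=\tilde\Theta((\epsilon^2S)^{1/(2\nu)})$, these are (a) and (b).

Finally, let $S>S':=S_{\max}/\mathcal L^{C_1}$. The condition $2\nu+d_->4$ gives $S'\ge\max\{1,\epsilon^{\nu-2}\}$ for small $\epsilon$, so (b) applies at $S'$. The two bounds coincide at $S_{\max}$, and both $S$ and $S'$ are within logarithmic factors of $S_{\max}$. Hence (b) at $S'$ implies both claims at $S$. ∎

### A.5 Proof of Theorem 1

The upper bound is Corollary 1. For the lower bound, note that $1\le R_*\le S_{\max}$.

- If $R\le R_*$, apply Theorem 3(a) with $S=R$.
- If $R>R_*$ and $d_*\ge2\nu$, apply Theorem 3(b) with $S=1$. It gives $\epsilon^{-2-d_*/\nu}$. This matches Equ. 1 because $\epsilon^2R_*=\epsilon^{2d_*/d}$.
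- If $R>R_*$ and $d_*<2\nu$, apply Theorem 3(b) with $S=S_{\max}=R_*$. This matches Equ. 1 because $S_{\max}=(\epsilon^2S_{\max})^{-d_-/(2\nu)}$. ∎

### A.6 Proof of Corollary 2

(a) Use Theorem 2 with $\rho_0=1$, $\delta=1/3$ and the grids of A.3. The empty list is a joint 1-design, so $D(1)=0$. We have $\bar R=\tilde O(n\epsilon^{-2})$ and $\iota=O(n\mathcal L)$. By Lemma 1, $\rho_j^2D_*(\rho_j)=O(\max\{1,\epsilon^{2-d_*/\nu}\})$, with a constant independent of $n$. Substituting in Equ. 2 gives the claim.

(b) Let $r'=\max\{r,2-\nu\}<2$ and $S=\epsilon^{-r'}$. For all large $n$, we have $2\nu+d_->4$ and $S\le S_{\max}$. Theorem 3(a) gives

$$T_*(\epsilon,\lfloor\epsilon^{-r}\rfloor)=\tilde\Omega\big(\epsilon^{-2-(2-r')nd_*/(2\nu)}\big).$$

The exponent exceeds $C$ when $n$ is large enough. ∎
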